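# When Negative Preference Optimization Entrenches the Forget Set: From Unlearning Cascades to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative Preference Optimization (NPO) unlearns data by minimizing a loss that rewards low probability on the forget set. For logistic models with nearly orthogonal features, it is known to send the probability of every forget example to zero. We ask whether this remains true when the features are merely linearly independent. It does not. NPO can *entrench* forget examples, sending their probability to one, although its loss has no critical point and has infimum zero.

For confident reference models, we determine exactly which examples are entrenched. They are the survivors of an explicit process that we call the *unlearning cascade*. For Gaussian features in dimension $d$, with $n_{\mathrm f}$ forget examples, $n_{\mathrm r}\ge0$ retain examples and inverse temperature $\beta$, we prove a sharp threshold at
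$$d=2\,(n_{\mathrm f}/\beta^2+n_{\mathrm r})\log n_{\mathrm f}.$$
Above it, NPO forgets every example from every reference model. Below it, a typical confident reference leads to entrenchment, and we find the exponential order of the entrenched fraction. When $d$ is proportional to the sample size, this fraction stays positive for every fixed temperature and retain weight.

## 1 Introduction

Language models can reproduce private or copyrighted training text, and unlearning methods try to remove such text without retraining. One standard method is NPO (Zhang et al., 2024). It damps the gradient ascent update on examples whose probability has already fallen. Zhang et al. justify this design in a logistic model with a bounded initial parameter and pairwise feature inner products of order $1/n_{\mathrm f}$. There NPO diverges logarithmically, while gradient ascent diverges linearly. Their proof also shows that every forget probability decreases to zero.

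This paper examines that last conclusion. *If the model is able to erase the whole forget set, does NPO erase it?*

The difficulty is that the NPO gradient vanishes at both ends. An example of probability $\pi$ has weight of order $\pi^\beta$ near $\pi=0$, and of order $1-\pi$ near $\pi=1$. For small $\beta$, examples that are already unlearned can therefore outweigh examples that are still memorized. Their updates may raise the probability of a memorized example, which lowers its weight further. We determine when this feedback lasts forever.

**Summary of contributions and paper outline.**

- Adding an intercept to orthonormal features can make NPO entrench an entire label class (Section 2).
- From a confident reference, gradient descent follows a finite sequence of convex sweeping processes. This sequence determines the entrenched set and the limiting direction (Section 3).
- For Gaussian features, we locate the threshold for complete forgetting, including its constant, and estimate the number of entrenched examples below it (Section 4). Near-orthogonality in the sense of Zhang et al. requires $d\gtrsim n_{\mathrm f}^2\log n_{\mathrm f}$. Without a retain set, the true threshold is $2\beta^{-2}n_{\mathrm f}\log n_{\mathrm f}$, and no bound on the reference is needed.

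### 1.1 Related work

Zhao et al. (2024) observe that strongly memorized examples are hard to unlearn. Fan et al. (2024) report this for NPO, attribute it to the reference model in the loss, and propose the reference-free SimNPO. Mavrothalassitis et al. (2025) show that forget–retain correlations can move ascent methods away from the retrained model. Chang and Khanna (2026) study resistance to unlearning through linear stability. Our results concern the limit of the full nonlinear dynamics, and entrenchment occurs even without a retain set.

In preference optimization, it is known that updates can move probabilities in unintended directions (Razin et al., 2025; Ren and Sutherland, 2025). Schaul et al. (2019) describe a related winner-take-all feedback in reinforcement learning.

The max-margin theorem of Soudry et al. (2018) assumes that the loss derivative does not vanish on badly misclassified points, and NPO violates this assumption. Xu et al. (2018) show that a ReLU model can converge to the max-margin direction of a subset of the data. For NPO, we identify the subset and prove a sharp threshold for it to be everything.

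Our limit of confident references is analogous to the small-initialization limit of Pesme and Flammarion (2023). The sweeping process is due to Moreau (1977). Thresholds of the form $2n\log n$ also arise from Gaussian maxima in Hopfield networks (McEliece et al., 1987) and in support vector proliferation (Ardeshir et al., 2021). Our counting step adapts the exchangeability argument for random convex hulls of Efron (1965).

## 2 Preliminaries on NPO

**Model and loss.** Let $\pi_\theta(y=1\mid x)=\sigma(\langle x,\theta\rangle)$, where $\sigma$ is the sigmoid. The examples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\in[n]$, split into a forget set $F$ of size $n_{\mathrm f}\ge1$ and a retain set $K$ of size $n_{\mathrm r}\ge 0$. The features are always assumed linearly independent. The reference model has parameter $\theta_0$, and $p_i=\pi_{\theta_0}(y_i\mid x_i)$. We run gradient descent from $\theta_0$, with stepsize $\eta$, on
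$$\mathcal L(\theta)=\frac{2}{\beta n_{\mathrm f}}\sum_{i\in F}\log\Big(1+\Big(\frac{\pi_\theta(y_i\mid x_i)}{p_i}\Big)^{\beta}\Big)-\frac{\omega}{n_{\mathrm r}}\sum_{i\in K}\log\pi_\theta(y_i\mid x_i).\tag{1}$$
This is NPO+RT with retain weight $\omega>0$. When $K=\emptyset$, the second term is omitted and (1) is plain NPO.

**Margins.** Put $z_i=(2y_i-1)x_i$ and $b_i=1/\beta$ for $i\in F$. Put $z_i=-(2y_i-1)x_i$ and $b_i=1$ for $i\in K$. Let $G_{ij}=\langle z_i,z_j\rangle$ and $m_i(t)=\langle z_i,\theta_t\rangle$. With these signs, the loss rewards decreasing every margin, and
$$\theta_{t+1}=\theta_t-\eta\sum_i g_i(m_i(t))z_i,\qquad g_i(m)=\begin{cases}\dfrac{2}{n_{\mathrm f}}\,\dfrac{\sigma(-m)\sigma(m)^\beta}{\sigma(m)^\beta+p_i^\beta},&i\in F,\\[2mm] \dfrac{\omega}{n_{\mathrm r}}\,\sigma(m),&i\in K.\end{cases}$$
Since $g_i>0$, linear independence implies that $\mathcal L$ has no critical point. It also implies $\inf\mathcal L=0$. Moreover,
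$$g_i(m)\asymp e^{-\psi_i(m)},\qquad \psi_i(m)=\begin{cases}\max(m,-\beta m),&i\in F,\\ \max(0,-m),&i\in K,\end{cases}\tag{2}$$
with constants that are uniform when $p_i$ is bounded away from zero.

**Max-margin vectors.** For $S\subseteq[n]$, let
$$v_S=\arg\min\{\|v\|:\langle z_i,v\rangle\ge b_i\text{ for all }i\in S\}.$$
This vector is a nonnegative combination of the $z_i$ whose constraints are tight. It satisfies
$$\langle w-v_S,v_S\rangle\ge0\quad\text{for every feasible }w.\tag{3}$$

### 2.1 Entrenchment under NPO

We call $i\in F$ *forgotten* if $\pi_{\theta_t}(y_i\mid x_i)\to0$, and *entrenched* if $\pi_{\theta_t}(y_i\mid x_i)\to1$. With orthonormal features, every example is forgotten. One intercept changes this.

**Proposition 1 (An intercept entrenches the minority class).** *Let $K=\emptyset$, $x_i=(e_i,1)\in\mathbb R^{n+1}$ and $p_i=p$ for all $i$. Suppose the sizes of the two label classes differ by $D\ge2$, and*
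$$\Big(p-\frac{\beta(1-p)}2\Big)\frac{D-1}{D+1}\ge\beta.$$
*Then, for every $\eta>0$, the probability of each example in the smaller class increases monotonically to one.*

At $\beta=0.1$, the condition holds for all $p\ge1/2$ and $D\ge2$. Almost half of the forget set can thus be entrenched. The proof is in Appendix A.1.

## 3 The Unlearning Cascade

**Confident references.** We model memorized data by a reference with
$$p_i=\sigma(M\mu_i),\qquad i\in[n],\tag{4}$$
where $\mu\in(0,\infty)^n$ is a confidence profile and $M$ is large. Let $\bar\theta\in\operatorname{span}(z_i)$ satisfy $\langle z_i,\bar\theta\rangle=\mu_i$ on $F$ and $\langle z_i,\bar\theta\rangle=-\mu_i$ on $K$. If $\theta=\theta_0-M\Delta$, the margins divided by $M$ are
$$q_i=\langle z_i,\bar\theta-\Delta\rangle.$$
By (2), only the examples minimizing $\psi_i(q_i)$ exert an appreciable force. We think of this minimum as a *clock* $\rho$.

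**Sweeps.** Define $C_S(\rho)=\{\Delta:q_i\le-b_i\rho\text{ for all }i\in S\}$. An *$S$-sweep* is a Lipschitz path $\Delta(\rho)\in C_S(\rho)$ such that, almost everywhere,
$$\Delta'=\sum_{i\in S}a_i'z_i,\qquad a_i'\ge0,\qquad a_i'=0\ \text{ if }q_i<-b_i\rho.$$
The closed convex set $C_S(\rho)$ translates at constant velocity. By Moreau (1977), there is therefore a unique sweep from each feasible starting point, and the distance between two sweeps is nonincreasing. The path $\bar\theta+\rho v_S$ is a sweep, so every $S$-sweep satisfies
$$\Delta(\rho)=\rho v_S+O(1).\tag{5}$$

**The cascade.** Start with $S=K$ and $\Delta=0$, and repeat the following stage.

1. *Drop.* Replace $\Delta$ by its Euclidean projection onto $C_S(0)$.
2. *Sweep.* Run the $S$-sweep from $\rho=0$ until some $j\notin S$ has $q_j\le\rho$.
3. *Update.* Add all such $j$ to $S$.

After at most $n_{\mathrm f}$ updates, a sweep runs forever. The examples outside the final set $S$ are the *survivors*. By (5), every survivor $j$ satisfies
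$$\langle z_j,v_S\rangle\le-1.\tag{6}$$

### 3.1 Theoretical analysis of the cascade

We use two conditions on the features.

- **(A)** $-b_iG_{jj}<G_{ij}<G_{jj}$ for all $j\in F$ and $i\ne j$.
- **(B)** $\langle z_j,v_S\rangle\ne-1$ for all $S$ and $j\notin S$.

Condition (A) is automatic when the features have equal norms and $\beta\le1$, however strongly they are correlated. Condition (B) excludes exact ties.

**Theorem 2 (NPO entrenches exactly the survivors).** *Assume (A) and (B). For almost every $\mu$ and all $\eta,\omega>0$, there is $M_0$ such that the following holds for every reference (4) with $M\ge M_0$. The survivors are entrenched, all other examples of $F$ are forgotten, and*
$$\theta_t/\|\theta_t\|\to-v_S/\|v_S\|,$$
*where $S$ is the final set of the cascade.*

For example, take two unit-norm forget examples, no retain set and $\beta\le1$. The less confident example is forgotten. The other is entrenched if $\langle z_1,z_2\rangle<-\beta$, and forgotten if $\langle z_1,z_2\rangle>-\beta$.

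The proof is in Appendix A.2. It uses only that the steps follow the negative gradient, are bounded, and have infinite total length. It therefore also covers normalized gradient descent, which reaches the last stage in $O(M)$ steps.

## 4 Gaussian Features

### 4.1 Setup

Let $x_i\sim\mathcal N(0,I_d/d)$ be independent, with labels independent of the features. The $z_i$ are then i.i.d. with the same law. Fix $\beta,\omega,\eta>0$ and let $n_{\mathrm f}\to\infty$, with $n_{\mathrm r}$ arbitrary. Put
$$B=\|b\|^2=n_{\mathrm f}/\beta^2+n_{\mathrm r}.$$

For a typical confident reference, draw the $\mu_i$ in (4) i.i.d., independently of the data, from a fixed law $\nu$ on $(0,\infty)$ with a density and bounded support. With probability tending to one, Theorem 2 applies. The number of entrenched examples then equals the number $N$ of survivors for all sufficiently large $M$.

### 4.2 Results

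**Theorem 3 (Sharp threshold for complete forgetting).** *Fix $\varepsilon>0$.*

- ***(a) Complete forgetting.*** *Suppose $d\ge(2+\varepsilon)B\log n_{\mathrm f}$ and $\eta\omega\le2$. With probability tending to one, every example of $F$ is forgotten, simultaneously for all references $\theta_0\in\mathbb R^d$.*
- ***(b) Entrenchment below the threshold.*** *Suppose $d\le(2-\varepsilon)B\log n_{\mathrm f}$ and $d/n\to\infty$. Then*
$$N=n_{\mathrm f}\exp\Big(-(1+o_{\mathbb P}(1))\frac{d}{2B}\Big).$$
- ***(c) Entrenchment of a positive fraction.*** *Suppose $d/n\to\alpha\in(1,\infty)$. There is $c=c(\alpha,\beta,\nu)>0$ such that $N\ge c\,n_{\mathrm f}$ with probability tending to one.*

The proof is in Appendix A.4.

**The origin of the threshold.** For a fixed $S$ containing almost all examples, $\langle z_j,v_S\rangle$ is Gaussian with variance about $B/d$. So (6) has probability about $e^{-d/(2B)}$. Two things make this intuition incomplete. Part (a) must exclude every possible entrenched set from every reference. Parts (b) and (c) must show that examples satisfying (6) can also survive all earlier stages.

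**The role of temperature and retain loss.** For plain NPO at $\beta=0.1$, the threshold is $200\,n_{\mathrm f}\log n_{\mathrm f}$. A retain loss raises it by $2n_{\mathrm r}\log n_{\mathrm f}$, however small its weight, because retain updates also push on memorized examples.

**The role of the reference.** For one-token responses, SimNPO replaces every $p_i$ in (1) by a fixed constant. Our proofs apply to that loss unchanged. Entrenchment thus persists when the reference is removed from the loss and serves only as the initialization.

## 5 Conclusion

NPO can make a model certain of examples that it was asked to forget. In logistic models with confident references, the cascade identifies these examples. For Gaussian features, they disappear at $d=2B\log n_{\mathrm f}$.

Our results concern linear binary models. Theorem 2 and Theorem 3(b,c) take $M$ large after the data are fixed, and we give no bound on $M_0$. Proposition 1 shows that entrenchment also occurs at low confidence. The Gaussian threshold at bounded confidence, and its analogue for token sequences, remain open.

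## A Proofs

Throughout, $\lambda>0$ is a lower bound on the eigenvalues of $G$.

### A.1 Proof of Proposition 1

All examples share one function $g$, and
$$(\log g)'(m)=-\sigma(m)+\beta\sigma(-m)\frac{p^\beta}{\sigma(m)^\beta+p^\beta}\in[-1,\beta].\tag{7}$$
Let $m_0=\sigma^{-1}(p)$ and $\kappa=p-\beta(1-p)/2$. For $m\ge m_0$, expression (7) is at most $-\kappa$.

Let the class sizes be $n_+=n_-+D$ and $n_-$. We have $G_{ii}=2$, while the off-diagonal entries are $1$ within a class and $-1$ across classes. By symmetry, the margins equal $m_0-u_+$ on the larger class and $m_0+u_-$ on the smaller. Write $g_\pm$ for the corresponding values of $g$. The increments of $u_\pm$ are
$$\delta_+=\eta[(n_++1)g_+-n_-g_-],\qquad \delta_-=\delta_+-\eta(g_++g_-).$$

Suppose $u_-\ge\frac{D-1}{D+1}u_+\ge0$, as holds initially. Then
$$g_-\le g(m_0)e^{-\kappa u_-}\le g(m_0)e^{-\beta u_+}\le g_+.$$
Hence $\delta_+\ge\eta(D+1)g_+$ and $\delta_-\ge\frac{D-1}{D+1}\delta_+>0$, so the supposition persists. Since $\delta_+\ge\eta g(m_0)e^{-\beta u_+}$, we have $u_+\to\infty$. Therefore $u_-$ increases to infinity. ∎

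### A.2 Proof of Theorem 2

Let $A_i(t)=\eta\sum_{\tau<t}g_i(m_i(\tau))$, so that $m(t)=m(0)-GA(t)$. We have $\|A(t)\|_1\to\infty$, since bounded margins would keep every $g_i$ bounded below. Interpolate $A$ linearly, and let $\hat A(s)$ be its point of $\ell_1$-norm $s$.

Consider a coordinatewise nondecreasing path $a:[0,\infty)\to\mathbb R_{\ge0}^n$ with $\|a(s)\|_1=s$. Given $q^0\in\mathbb R^n$, write
$$\Delta=\sum_ia_iz_i,\qquad q=q^0-Ga,\qquad\rho=\min_i\psi_i(q_i).$$
Call $i$ *active* if $\psi_i(q_i)=\rho$. Call $a$ a *limit path from $q^0$* if each $a_i$ is locally constant wherever $i$ is inactive.

Suppose $q_i\le0$ on $K$ along some interval of a limit path. Each active index then has $q_i=\rho$ or $q_i=-b_i\rho$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus, almost everywhere,
$$\frac\lambda n\le\|\dot\Delta\|^2=-\sum_i\dot a_i\dot q_i=\dot\rho\Big(\sum_{q_i<0}b_i\dot a_i-\sum_{q_i\ge0}\dot a_i\Big).\tag{8}$$
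So $\dot\rho\ne0$ almost everywhere, the set $\{\rho=0\}$ is null, and positive values of $\dot\rho$ are at least a constant $c>0$. This gives the following rule.

**Sweep rule.** Let $S\supseteq K$. Suppose that, on an interval, $q_i\le0$ for $i\in S$ and almost everywhere all active indices lie in $S$. Then $\dot\rho\ge c$, and $\Delta$, parametrized by $\rho$, is an $S$-sweep.

We use three lemmas, proved in Appendix A.3.

**Lemma 4 (Compactness).** *Take a sequence of runs with all $p_i\ge1/2$, and scales $L\to\infty$ with $m(0)/L\to q^0$. A subsequence of the paths $s\mapsto\hat A(Ls)/L$ converges locally uniformly to a limit path from $q^0$.*

**Lemma 5 (Generic profiles).** *Assume (A). For almost every $\mu$, each stage but the last ends at some $\rho_*>0$ with a single index $j$, and its continued sweep has $q_j<\rho$ on an interval just after $\rho_*$. The next drop adds $\rho_*z_j/G_{jj}$ to $\Delta$. Afterwards $q_j=0$, the other margins in $S$ are negative, and the margins outside $S$ are positive.*

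**Lemma 6 (Identification).** *For such $\mu$, every limit path from $(\langle z_i,\bar\theta\rangle)_i$ traces the cascade, with drops traversed as line segments.*

By these lemmas, $\hat A(Ms)/M$ converges locally uniformly to the cascade as $M\to\infty$. It remains to control infinite time.

Let $S$ be the final set, which is nonempty. By (5), (6) and (B), there is $\epsilon>0$ such that every survivor satisfies $-\langle z_j,v_S\rangle\ge1+2\epsilon$, and also $q_j\ge(1+2\epsilon)\rho$ for $\rho\ge1$ in the last stage. Define
$$\rho_S(m)=\min_{i\in S}(-m_i/b_i),\qquad U=\{m:\rho_S(m)>0,\ \ m_j>(1+\epsilon)\rho_S(m)\text{ for all }j\notin S\}.$$
The set $U$ is an open cone. Let $s_0$ be the length at which the last stage has $\rho=1$. The cascade margins lie in $U$ for all $s\ge s_0$.

Consider a limit path from $q^0=0$ that stays in $\overline U$ on $[0,1]$. Along it $\rho=\rho_S(q)$, and no survivor is active where $\rho>0$. The sweep rule applies with $\bar\theta=0$, and uniqueness of sweeps gives
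$$\Delta(1)=\rho(1)v_S,\qquad\rho(1)>0.\tag{9}$$
In particular, $q(1)\in U$.

Suppose that, along a sequence $M\to\infty$, the interpolated margins leave $U$ after length $Ms_0$. Let $L_M$ be the length at the first such exit. Locally uniform convergence forces $L_M/M\to\infty$. Lemma 4 at scale $L_M$ then gives a limit path from $0$ that stays in $\overline U$ on $[0,1]$ and has $q(1)\notin U$. This contradicts (9).

So for each large $M$, the margins stay in $U$ after length $Ms_0$. Fix such an $M$ and apply Lemma 4 along any scales $L\to\infty$. Every limit satisfies (9). Hence $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|\to-v_S/\|v_S\|$. It follows that $m_i\to-\infty$ on $S$ and $m_j\to+\infty$ off $S$. ∎

### A.3 Proofs of Lemmas 4–6

**Proof of Lemma 4.** The rescaled paths are 1-Lipschitz in $\ell_1$, so Arzelà–Ascoli gives a limit. Suppose $\psi_i(q_i(s))>\psi_j(q_j(s))$. Gradient steps are uniformly bounded. So for some $\delta>0$ and all large $L$, every step meeting a fixed rescaled neighborhood of $s$ has $\psi_i(m_i)-\psi_j(m_j)\ge\delta L$. By (2), these steps have $g_i/g_j\le Ce^{-\delta L}$. Hence $a_i$ is constant near $s$. ∎

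**Proof of Lemma 5.** For $S\supseteq K$, let $\Delta^S(\rho)$ be the last sweep of the cascade run on the examples of $S$ alone. It depends only on those examples. The dependence is measurable, since sweeps are limits of iterated projections (Moreau, 1977). Examples outside the current set never affect the motion. So if the full cascade has a stage with set $S$, its continued sweep is $\Delta^S$.

For $j\notin S$, put $f_j(\rho)=\rho+\langle z_j,\Delta^S(\rho)\rangle$. Then $q_j-\rho=\mu_j-f_j(\rho)$. Let $\tau_j$ be the first $\rho$ with $f_j(\rho)\ge\mu_j$. We discard the profiles for which, for some $S$ and $j\notin S$, one of the following holds:

- $\mu_j=f_j(\rho)$ at a point where $f_j'$ is zero or undefined;
- $\tau_j<\infty$ and $\mu_k=f_k(\tau_j)$ for some $k\notin S\cup\{j\}$.

A Lipschitz function maps the points where its derivative is zero or undefined to a null set. Also, $f_j$ does not depend on $\mu_j$, and $f_k(\tau_j)$ does not depend on $\mu_k$. By Fubini's theorem, we have discarded a null set.

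Suppose a stage begins its sweep with positive margins outside $S$, as the first stage does. If it ends, it ends at some $\rho_*>0$ with a single $j$, and $f_j'(\rho_*)>0$. Projection onto the half-space $\{q_j\le0\}$ adds $\rho_*z_j/G_{jj}$. By (A), the resulting margins satisfy
$$q_i\le-\rho_*(b_i+G_{ij}/G_{jj})<0\quad(i\in S),\qquad q_k>\rho_*(1-G_{kj}/G_{jj})>0\quad(k\notin S\cup\{j\}).$$
This point lies in $C_{S\cup\{j\}}(0)$, so it is the next drop. Induction on the stages completes the proof. ∎

**Proof of Lemma 6.** We use induction on the stages.

*Step 1: the sweep.* The limit path starts with $\rho=\min_i\mu_i$, and the first sweep is stationary up to that clock value. In a later stage, the index $j$ that has just dropped is the only active index for a short interval, so $q_j$ becomes negative. In both cases the sweep rule applies until an index outside $S$ becomes active, because $q_i\le-b_i\rho$ keeps the margins in $S$ negative. Outside margins exceed $\rho$ until then, by continuity. The path therefore follows the sweep to the end of the stage, or forever in the last stage.

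*Step 2: a drop continues once it starts.* Suppose the stage ends at length $s_*$ with index $j$. Near $s_*$, all active indices lie in $S\cup\{j\}$. While $j$ alone is active, $\dot\rho=-G_{jj}$, and (A) gives
$$\frac d{ds}\Big(-\frac{q_i}{b_i}-\rho\Big)=\frac{G_{ij}}{b_i}+G_{jj}>0\quad(i\in S),$$
$$\frac d{ds}(q_k-\rho)=G_{jj}-G_{kj}>0\quad(k\notin S\cup\{j\}).$$
So $j$ remains the only active index until $q_j=0$. If $j$ alone is active at lengths decreasing to $s_*$, the path therefore performs the required drop.

*Step 3: the drop cannot be delayed.* Otherwise, on some interval $(s_*,s_1)$, the active set lies in $S\cup\{j\}$ and always meets $S$. Take a point there at which the derivative relations behind (8) hold, and suppose $\dot\rho=-x<0$. By (8), $j$ is active. Hence $\langle z_j,\dot\Delta\rangle=x$, while $\langle z_i,\dot\Delta\rangle=-b_ix$ for active $i\in S$.

Put $u=\dot\Delta-xz_j/G_{jj}$. Then $\langle z_j,u\rangle=0$, and (A) gives $\langle z_i,u\rangle<0$ for every active $i\in S$. In particular $u\neq0$. But
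$$\|u\|^2=\sum_{i\in S}\dot a_i\langle z_i,u\rangle\le0,$$
a contradiction. Thus $\dot\rho\ge c$ almost everywhere on $(s_*,s_1)$.

Parametrize the limit path there by $\rho$, mark it with tildes, and compare it with the continued sweep:
$$\frac d{d\rho}\,\frac12\|\tilde\Delta-\Delta\|^2=\sum_{i\in S}(\tilde a_i'-a_i')(q_i-\tilde q_i)+\tilde a_j'(q_j-\tilde q_j).$$
Each term in the sum is nonpositive, since both paths are feasible and a coefficient grows only when its constraint is tight. If $\tilde a_j'>0$, then $\tilde q_j=\rho>q_j$ just after $\rho_*$, by Lemma 5. So the two paths coincide just after $\rho_*$. This contradicts $\tilde q_j\ge\rho>q_j$. ∎

### A.4 Proof of Theorem 3

With probability at least $1-2e^{-t^2/2}$, the singular values of the feature matrix lie within $(\sqrt n+t)/\sqrt d$ of $1$ (Davidson and Szarek, 2001). So, with probability tending to one, the spectrum of $G$ lies in $[\lambda,5]$. In (c), $\lambda$ is a positive constant. In (a) and (b), we also have $\|G-I\|\le1-\lambda$, with $\lambda=1-5\sqrt{n/d}\to1$. Solving the constraints of $v_S$ with equality gives
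$$\|v_S\|^2\le B/\lambda\quad\text{whenever }G_{SS}\succeq\lambda I.\tag{10}$$

Condition (A) holds with probability tending to one, because $\max_{i,j}|G_{ij}-I_{ij}|=O_{\mathbb P}(\sqrt{\log n/d})$. Condition (B) holds almost surely, by conditioning on $(z_i)_{i\in S}$. Note also that $B\asymp n$.

**Part (a).** We use a deterministic lemma, proved in Appendix A.5. Write $\phi_\pm$ for the positive and negative parts of a vector $\phi$.

**Lemma 7 (Necessary condition for entrenchment).** *Suppose $\eta\sup_\theta\|\nabla^2\mathcal L\|\le1$. Every margin tends to $+\infty$ or $-\infty$, and the set $R$ of those tending to $+\infty$ lies in $F$. With $S=[n]\setminus R$ and $\phi=(1+\langle z_j,v_S\rangle)_{j\in R}$,*
$$\|\phi_+\|\le\lambda^{-1}\|G-I\|\,\|\phi_-\|.$$

For large $n_{\mathrm f}$, we have $\|G\|\le2$, and (7) gives
$$\|\nabla^2\mathcal L\|\le2\max\{2(1+\beta)/n_{\mathrm f},\ \omega/4\}\le1/\eta$$
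for every reference. So Lemma 7 applies. If some reference entrenches a set $R$ of size $k\ge1$, then
$$\sqrt k\le\|\mathbf 1+\phi_-\|\le\|\phi-\mathbf 1\|+\|\phi_+\|\le\lambda^{-1}\|\phi-\mathbf 1\|,$$
where we used $\|\phi_-\|\le\|\phi-\mathbf 1\|$.

Fix $R$ and condition on $(z_i)_{i\in S}$ with $G_{SS}\succeq\lambda I$. Then $\|\phi-\mathbf 1\|^2$ has the law of $\|v_S\|^2\chi_k^2/d$. By (10), the last display requires $\chi_k^2\ge kx$, where
$$x=\lambda^3d/B\ge(2+\varepsilon/2)\log n_{\mathrm f}.$$
The Chernoff bound gives probability at most $(xe^{1-x})^{k/2}$. Summing over all nonempty $R\subseteq F$ gives at most
$$\sum_{k\ge1}\big(n_{\mathrm f}\sqrt{xe^{1-x}}\big)^k\to0.$$
This proves (a).

**Upper bound in (b).** The *trace* of a cascade is the set of pairs $(\Delta,\rho)$ visited by its sweeps. A new forget example $(z,\mu)$ *escapes* if $\mu-\langle z,\Delta\rangle>\rho$ on the whole trace. By construction, several added examples all survive exactly when each escapes the original trace. In that case the cascade is unchanged.

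Condition on all examples except $j$. By (6) and (10),
$$\mathbb P(j\text{ survives},\ G\succeq\lambda I)\le e^{-\lambda d/(2B)}.$$
Since $d/B\to\infty$, Markov's inequality gives the upper bound.

**Lower bounds in (b) and (c).** Let $Q$ be the probability, given the data and the profile, that an independent $(z,\mu)\sim\mathcal N(0,I_d/d)\otimes\nu$ escapes. The next lemma is proved in Appendix A.6.

**Lemma 8 (Escape probability).** *With probability tending to one, $Q\ge Q_0$. In (b), we may take $Q_0=e^{-(1+\epsilon)d/(2B)}$ for any fixed $\epsilon>0$. In (c), we may take a positive constant $Q_0(\alpha,\beta,\nu)$.*

Take $\epsilon$ small enough that $n_{\mathrm f}Q_0\to\infty$, and put $k_0=n_{\mathrm f}Q_0/2$. Fix $\ell$ and add $\ell$ independent forget examples. For large $n$ we have $n+\ell\le d$, so the enlarged cascade is defined.

Consider the event that all added examples survive and the enlarged cascade has at most $k_0+\ell$ survivors. Its probability is $\mathbb E[Q^\ell\mathbf 1\{N\le k_0\}]$. By exchangeability, the survivors form a uniformly random subset of the forget examples, given their number. Therefore
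$$Q_0^\ell\,\mathbb P(N\le k_0,\ Q\ge Q_0)\le\Big(\frac{k_0+\ell}{n_{\mathrm f}}\Big)^\ell.$$
Hence $\limsup\mathbb P(N\le k_0)\le2^{-\ell}$ for every $\ell$. This proves both lower bounds. ∎

### A.5 Proof of Lemma 7

Constants here may depend on the run. Write $g(t)=(g_i(m_i(t)))_i$ and $\mathcal E(t)=\mathcal L(\theta_t)-\lim_\tau\mathcal L(\theta_\tau)$. The descent lemma gives
$$\mathcal E(t)-\mathcal E(t+1)\ge\tfrac12\eta\lambda\|g(t)\|^2.\tag{11}$$
So $g(t)\to0$, and the steps tend to zero. By (2), each margin tends to $\pm\infty$, and retain margins tend to $-\infty$.

*Step 1: the rate.* Let $\hat b_i=b_i$ on $S$ and $\hat b_j=-1$ on $R$. Along the run, $(\log g_i)'\to1/\hat b_i$. L'Hôpital's rule, applied to each term of the loss, gives
$$\mathcal E(t)=\hat b^\top g(t)+o(\|g(t)\|).\tag{12}$$
Together with (11), this yields $\mathcal E(t+1)\le\mathcal E(t)-c\,\mathcal E(t)^2$. Hence $\mathcal E(t)\le C/t$.

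The functions $g_i$ and $(\log g_i)'$ are bounded, so $1/\|g(t+1)\|\le1/\|g(t)\|+C$. Summing (11) gives
$$\mathcal E(t)\ge c\sum_{k\ge0}\big(\|g(t)\|^{-1}+Ck\big)^{-2}\ge c'\|g(t)\|.$$
Thus $u(t)=\eta t\,g(t)$ is bounded.

*Step 2: averaging.* Let $u\ge0$ be a limit point of the averages of $u(1),\dots,u(T)$ with weights proportional to $1/t$. It is also a limit point of $A(T)/\log T$. Put $w=\sum_iu_iz_i$. Since $g(t)=O(1/t)$, (2) gives $\psi_i(m_i(t))\ge\log t-C$. Therefore
$$\langle z_i,w\rangle\ge b_i\quad(i\in S),\qquad\langle z_j,w\rangle\le-1\quad(j\in R).\tag{13}$$

The Hessian tends to zero along the interpolated run, so
$$\mathcal E(t)-\mathcal E(t+1)=(1+o(1))\,\eta\, g(t)^\top Gg(t).$$
Summation by parts gives $\sum_{t=1}^Tt(\mathcal E(t)-\mathcal E(t+1))\le\sum_{t=1}^T\mathcal E(t)$. With (12), this becomes
$$\sum_{t=1}^T\frac{u(t)^\top Gu(t)}t\le\sum_{t=1}^T\frac{\hat b^\top u(t)}t+o(\log T).$$
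Jensen's inequality yields $\|w\|^2\le\hat b^\top u$.

*Step 3: comparison with $v_S$.* We have
$$\langle w,v_S\rangle\ge\hat b^\top u+u_R^\top\phi\ge\|w\|^2+u_R^\top\phi.$$
Write $w-v_S=\sum_i\delta_iz_i$, so that $\delta_R=u_R\ge0$. By (3) and (13),
$$\lambda\|\delta\|^2\le\|w-v_S\|^2\le\langle w,w-v_S\rangle\le-u_R^\top\phi\le\|\delta\|\,\|\phi_-\|.$$
For $j\in R$, (13) also gives $\phi_j\le-(G\delta)_j\le-((G-I)\delta)_j$. Hence
$$\|\phi_+\|\le\|G-I\|\,\|\delta\|\le\lambda^{-1}\|G-I\|\,\|\phi_-\|.\qquad∎$$

### A.6 Proof of Lemma 8

The cascade is homogeneous in $\mu$, so we may assume that the support of $\nu$ has supremum $1$. Its mean $\bar\mu$ is then less than $1$. Fix $\delta>0$ small enough that $\gamma_0=1/(1-2\delta)$ satisfies $\gamma_0\bar\mu<1$. Choose
$$\gamma_0\bar\mu<\rho_0<\rho_1<\rho_2<1\quad\text{with}\quad\nu((0,\rho_0])>1-\delta.$$
Let $J=\{i:\mu_i\le\rho_0\}$. By the law of large numbers, with probability tending to one,
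$$\sum_{i\in J}b_i^2\ge(1-\delta)B,\qquad\gamma_0\sum_{i\in K}\mu_i\le\rho_0B.\tag{14}$$
Fix data and a profile satisfying (14), the spectral bounds of Appendix A.4, and the conclusion of Lemma 5. Constants below do not depend on $n$, $d$ or these data.

Traverse the cascade continuously, with drops as segments, and write $\Delta=\sum_ia_iz_i$. The vector $a$ is nondecreasing. Let $\bar\rho$ be the largest clock value so far, and put $r=\max(1,\bar\rho)$. A *record point* is a sweep point with $\rho=\bar\rho$. We use two properties:

- **(P1)** When $a_i$ increases, $i\in S$ and $q_i\ge-b_i\bar\rho$.
- **(P2)** At a record point, $q_i\le-b_i\bar\rho$ on $S$ and $q_j\ge\bar\rho$ off $S$.

By (P1), $\mathrm d(\frac12\|\Delta\|^2)\le\sum_i(1+b_i\bar\rho)\,\mathrm da_i$. Therefore
$$\lambda\|a\|^2\le\|\Delta\|^2\le Cr\,b^\top a,\qquad\|a\|\le Cr\sqrt n.\tag{15}$$

Let $\xi\sim\mathcal N(0,I_d/d)$. We claim that, with suprema taken along the cascade,
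$$\mathbb E\sup_{\|a\|\le L}\langle\xi,\Delta\rangle\le\frac{CL}{\sqrt d}\quad\text{for all }L>0,\qquad\quad\mathbb E\sup\frac{\langle\xi,\Delta\rangle}r\le C\sqrt{\frac nd}.\tag{16}$$
Both suprema are nonnegative, since the path starts at $0$. We prove the claim at the end.

For $\gamma>0$, let $H$ be the set of $\xi$ such that, along the whole cascade,
$$\rho_2+\gamma\,b^\top a/B-\langle\xi,\Delta\rangle>\bar\rho.\tag{17}$$
Since $\langle v_{[n]},\Delta\rangle\ge b^\top a$, the example $(\xi-\gamma v_{[n]}/B,\ \mu)$ escapes whenever $\xi\in H$ and $\mu\ge\rho_2$.

By the Neyman–Pearson lemma, translating a set of standard Gaussian measure at least $1/2$ by a distance $s$ leaves it with measure at least $\Phi(-s)$. Here $\Phi$ is the standard normal distribution function. So if $\mathbb P(H)\ge1/2$, then (10) gives
$$Q\ge\nu([\rho_2,1])\;\Phi\big(-\gamma\sqrt{d/(\lambda B)}\big).$$
Recall that $\log\Phi(-s)\sim-s^2/2$, and that $\gamma_0\to1$ as $\delta\to0$. It therefore suffices to prove $\mathbb P(H)\ge1/2$ with $\gamma=\gamma_0$ in (b), and with some constant $\gamma$ in (c).

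**Case 1: $d/n\to\infty$.** Take a record point with $\bar\rho\ge\rho_1$. There $r\asymp\bar\rho$ and $\bar\rho-\rho_0\ge cr$. For $j\in J\setminus S$ we have $a_j=0$, so (P2) gives
$$((G-I)a)_j=\mu_j-q_j\le-cr.$$
By (15), $\|(G-I)a\|=o(r\sqrt n)$, uniformly along the path. Hence $|J\setminus S|=o(n)$. By (P2) and (14),
$$b^\top a\ge\sum_{i\in S}b_i(Ga)_i-o(nr)\ge(1-\delta-o(1))B\bar\rho-\sum_{i\in K}\mu_i.$$
Since $a$ is nondecreasing, the resulting lower bound on $b^\top a$ holds at every point with $\bar\rho\ge\rho_1$.

By (16), with probability at least $1/2$ we have $\langle\xi,\Delta\rangle\le2C\sqrt{n/d}\;r=o(r)$ throughout. When $\bar\rho\ge\rho_1$, the left side of (17) is then at least
$$\rho_2-\rho_0+\Big(\frac{1-\delta}{1-2\delta}-o(1)\Big)\bar\rho>\bar\rho.$$
When $\bar\rho<\rho_1$, it is at least $\rho_2-o(1)>\bar\rho$.

**Case 2: $d/n\to\alpha$.** At a record point with $\bar\rho\ge\rho_1$, (P2) gives $|(Ga)_i|\ge cr$ for every $i\in J$. Since $|J|\ge cn$, we get $\|\Delta\|^2\ge\|Ga\|^2/5\ge cnr^2$. By (15) and monotonicity, $b^\top a\ge c_1Br$ whenever $\bar\rho\ge\rho_1$.

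Let $0<c_2\le c_1$. Points with $b^\top a<c_2Br$ have $\bar\rho<\rho_1$, $r=1$ and $\|a\|^2\le Cc_2n$. For small $c_2$, (16) shows that, with probability at least $3/4$, $\langle\xi,\Delta\rangle<\rho_2-\rho_1$ at all these points. Then (17) holds there.

Also, for some constant $C_1$, with probability at least $3/4$ we have $\langle\xi,\Delta\rangle\le C_1r$ throughout. Taking $\gamma=(C_1+1)/c_2$ gives (17) at the remaining points.

**Proof of Claim (16).** Suppose a family of vectors $u_s$ starts at $0$ and satisfies $\|u_s-u_{s'}\|^2\le|V_s-V_{s'}|$ for numbers $V_s\in[0,V]$. The Sudakov–Fernique comparison with Brownian motion on $[0,V]$ gives
$$\mathbb E\sup_s\langle\xi,u_s\rangle\le\sqrt{V/d}.\tag{18}$$
For $a\ge a'\ge0$, we have $\|\Delta-\Delta'\|^2\le5(\|a\|^2-\|a'\|^2)$. This proves the first bound in (16). With (15), it also proves the second bound on the part of the path where $\bar\rho\le1$.

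For $k\ge0$, let block $k$ run from the first point with $\bar\rho=2^k$ to the first point with $\bar\rho=2^{k+1}$. Let $v_k$ be the value of $v_S$ at its start, and put $D_k=\|v_{k+1}\|^2-\|v_k\|^2$. For $S\subseteq S'$,
$$\|v_{S'}\|^2-\|v_S\|^2=\|v_{S'}-v_S\|^2+2\langle v_{S'}-v_S,v_S\rangle,\tag{19}$$
and both terms on the right are nonnegative by (3). So (10) and (18) give
$$\sum_kD_k\le Cn,\qquad\mathbb E\sup_k\langle\xi,v_k\rangle_+\le C\sqrt{n/d}.$$

Within block $k$, put $\zeta=\bar\theta-\Delta+\bar\rho\,v_{k+1}$. When $a_i$ increases, (P1) gives $\langle\zeta,z_i\rangle\ge0$. When $\bar\rho$ increases, (P2) and (3) give $\langle\bar\theta-\Delta+\bar\rho v_S,v_S\rangle\le0$ for the current set $S$. By (19), at such points
$$\langle\zeta,v_{k+1}\rangle\le\langle\zeta,v_{k+1}-v_S\rangle+\bar\rho\langle v_{k+1}-v_S,v_S\rangle\le\|\zeta\|\sqrt{D_k}+2^kD_k.$$
Hence $\mathrm d\|\zeta\|\le2\sqrt{D_k}\,\mathrm d\bar\rho$ wherever $\|\zeta\|>2^k\sqrt{D_k}$.

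Define $h_k=\|2^{-k}(\bar\theta-\Delta)+v_k\|+3\sqrt{D_k}$, with $\Delta$ taken at the start of block $k$. Integrating the last inequality shows that $\|\zeta\|\le2^kh_k$ throughout the block. At its end, this gives
$$h_{k+1}\le h_k/2+3\sqrt{D_{k+1}}.$$
We have $\|\bar\theta\|^2\le n/\lambda$, so $h_0\le C\sqrt n$. It follows that $\sum_kh_k^2\le Cn$.

Let $X_k$ be the supremum of $\langle\xi,-\zeta/\bar\rho\rangle$ over block $k$. The first bound in (16), together with (15), gives
$$\mathbb EX_k\le2^{-k}\,\mathbb E\sup_{\bar\rho\le2^{k+1}}\langle\xi,\Delta\rangle+\mathbb E|\langle\xi,\bar\theta\rangle|\le C\sqrt{n/d}.$$
The function $X_k$ is $h_k$-Lipschitz in $\xi$, so the Gaussian Poincaré inequality gives $\operatorname{Var}X_k\le h_k^2/d$. Therefore
$$\mathbb E\sup_k(X_k)_+\le C\sqrt{n/d}+\Big(\sum_k\operatorname{Var}X_k\Big)^{1/2}\le C'\sqrt{n/d}.$$
On block $k$ we have $\Delta/r=\bar\theta/\bar\rho+v_{k+1}-\zeta/\bar\rho$. Adding the bounds for these three terms proves the second inequality in (16), and hence Lemma 8. ∎
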